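# Constraint-Based Causal Discovery under Selection Bias Needs a Y-Structure or a Diamond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which patterns of conditional (in)dependence can establish causation when selection bias, latent confounding and cycles are all allowed. Three variables are known to be too few, and the four-variable Y-Structure is known to be sound. We prove converses for any number of variables, with or without exogenous context variables. A variable is necessarily a cause if and only if conditioning on it creates one independence and destroys another. Otherwise, for finitely valued data, the entire observed distribution has a faithful model in which that variable causes nothing. Some specific causal relation is identifiable if and only if the data contain a conditional Y-Structure or one other pattern, the diamond. Every identifiable arrowhead, and so every arrowhead returned by FCI, follows from at most two minimal (in)dependences. In contrast, a given distant causal relation can require linearly many independences.

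## 1 Introduction

A dependence in observational data may come from causation, from a hidden common cause, or from the way the sample was collected. When the last two are unrestricted, they can imitate the first very closely.

**Example (Regulation or survival).** A knock-out $C$ changes the expression of a gene $X$, which regulates a gene $Y$. All three variables are discrete. Now consider a second organism, in which $X$ and $Y$ are driven by hidden traits $L_1$ and $L_2$. A cell survives only if $L_1$ matches $C$ and $L_2$ matches $X$:
$$C\to S_1\leftarrow L_1\to X\to S_2\leftarrow L_2\to Y .$$
No observed variable causes another here. Yet the survivors can have exactly the distribution of the first organism, and both graphs entail the same independences. The imitation fails if we also observe a variable that is independent of $C$ but becomes dependent on it given $X$, because then $X$ cannot influence survival.

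Versteeg, Zhang and Mooij (2022) showed by computer enumeration that no pattern on three variables establishes a causal relation under selection bias, even with background knowledge on context variables. They also proved that the Y-Structure, which is the obstruction in the example, does establish one. They left open what happens with more variables, and how much background knowledge helps. Enumeration cannot settle this, since a new kind of pattern might appear at every size. We show that finitely many kinds suffice to detect causation, once patterns may carry conditioning sets.

**Contributions.** Our characterizations allow cycles, latent confounders, and any number of observed, context and selection variables.

- We characterize the variables that must be causes. For finitely valued data, the impossibility half covers every method that assumes only faithfulness, even one that sees the whole distribution. (Sec. 3.2)
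- We show that each identifiable arrowhead follows from one minimal dependence, or from one minimal dependence and one minimal independence. (Sec. 3.3)
- We characterize the variables that must be effects, using at most three minimal constraints. It follows that any identifiable causal relation implies the presence of a Y-Structure or a diamond. (Sec. 3.4)
- We show that the diamond and the conditioning sets are needed, and that no bounded number of independences certifies every individual causal relation. (Sec. 4)

**Related work.** Pattern-based discovery goes back to LCD (Cooper, 1997) and Y-Structures (Mani et al., 2006; Mooij and Cremers, 2015). The FCI algorithm finds all invariant edge marks under selection bias by repeatedly applying orientation rules (Spirtes et al., 1995; Ali et al., 2005; Zhang, 2008).

The closest work is Claassen and Heskes (2011). The soundness arguments for our patterns are essentially their Examples 1 and 2. Their Lemma 7 derives every invariant arrowhead from minimal constraints, by a recursion with no bound on its depth. Our Theorem 6 removes the recursion. Chen and Mooij (2026) identify effects from the output of FCI under selection bias, and Li et al. (2026) learn that output around a target. These works do not bound the number of constraints behind a conclusion.

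Our tools include a version of the mark changes of Zhang and Spirtes (2005) and Tian (2005). The chordality condition in Sec. 3.4 is related to the local transformations of Wang et al. (2022). Imitating edges by selection and confounding is also studied by Carey et al. (2025). Encoding background knowledge by auxiliary variables follows Mooij et al. (2020) and Andrews et al. (2020), whose completeness results exclude confounding between context and system. We allow it. For general background knowledge, complete orientation is NP-hard (Wang and Zhou, 2026).

## 2 Background

Capitals denote variables and bold capitals denote sets. Every node is its own ancestor and descendant, while *cause* and *effect* refer to distinct nodes. An asterisk stands for any edge mark.

### 2.1 Causal Graphs with Selection Variables

Let $\mathcal I$ be the independence model of the observed variables $\mathbf O$ in the selected population. An *explanation* of $\mathcal I$ is a directed mixed graph on $\mathbf O$, latent variables and selection variables $\mathbf S$, such that $A\perp B\mid\mathbf W$ holds in $\mathcal I$ exactly when $\mathbf W\cup\mathbf S$ σ-separates $A$ and $B$. This combines the Markov and faithfulness assumptions. We omit $\mathbf S$ from conditioning sets.

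Every explanation has an *acyclification*: an acyclic explanation with no additional ancestral relations. It can be chosen to retain any one given ancestral relation (Mooij and Claassen, 2020, Props. 2 and 3). So to prove that an ancestral relation is always present, or always absent, we need only consider acyclic explanations.

In an acyclic graph, two nodes are connected exactly when an *open walk* joins them. This is a walk whose colliders are all conditioned on and whose other nodes are not. We use the following fact.

**(W)** Deleting a closed subwalk that ends with an arrowhead leaves an open walk open.

Indeed, if the repeated node is conditioned on, both occurrences are colliders, and so is the merged one. Otherwise the later occurrence is an endpoint or is left through a tail, so the merged one is not a collider.

### 2.2 Context Variables and Background Knowledge

A possibly empty subset of $\mathbf O$ consists of *context variables*. The remaining observed variables are *system variables*. An explanation is *JCI-1* if no system variable is an ancestor of a context variable (Mooij et al., 2020). We assume that $\mathcal I$ has such an explanation. A statement is *identifiable* if it holds in all of them.

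### 2.3 Ancestral Graphs

We recall some results of Richardson and Spirtes (2002). An *ancestral graph* has at most one edge per pair, of type $\to$, $\leftrightarrow$ or $-$. It has no directed cycle, no bidirected edge between a node and its ancestor, and no arrowhead at an endpoint of an undirected edge. Nodes joined by $\leftrightarrow$ are *spouses*.

The graph is a *maximal ancestral graph* (MAG) if every nonadjacent pair can be separated. Equivalently, no such pair is joined by an *inducing path*, on which every interior node is a collider and an ancestor of an endpoint.

Every acyclic explanation induces a MAG on $\mathbf O$ with independence model $\mathcal I$. Two variables are adjacent in it when no set separates them. The edge between $V$ and $Q$ has an arrowhead at $Q$ exactly when $Q\notin\mathrm{an}(\{V\}\cup\mathbf S)$. Conversely, a MAG for $\mathcal I$ becomes an acyclic explanation when each $A-B$ is replaced by $A\to S\leftarrow B$, with a new selection variable $S$.

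**(L)** Suppose that $Q$ is on no undirected edge, $T$ is nonadjacent to $Q$, and no child or spouse of $Q$ is an ancestor of $T$. Then $T\perp Q\mid\mathrm{pa}(Q)$.

Indeed, an open walk from $Q$ would go to a child or spouse and then follow directed edges to $T$ or to a parent of $Q$. Both are impossible.

## 3 Causal Discovery from Patterns

### 3.1 Minimal Constraints and Patterns

We write $A\perp B\mid\mathbf W\cup[\mathbf Z]$ if the independence holds given $\mathbf W\cup\mathbf Z$ and fails when $\mathbf Z$ is replaced by any proper subset. Similarly, $A\not\perp B\mid\mathbf W\cup[X]$ means that $A\perp B\mid\mathbf W$ and $A\not\perp B\mid\mathbf W\cup\{X\}$.

**Lemma 1** (Claassen and Heskes, 2011; Mooij et al., 2020). *In every explanation,*
$$A\perp B\mid\mathbf W\cup[\mathbf Z]\implies \mathbf Z\subseteq\mathrm{an}(\{A,B\}\cup\mathbf W\cup\mathbf S),\tag{1}$$
$$A\not\perp B\mid\mathbf W\cup[X]\implies X\notin\mathrm{an}(\{A,B\}\cup\mathbf W\cup\mathbf S).\tag{2}$$

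Call $X$ a *separator* if $A\perp B\mid\mathbf W\cup[X]$ for some $A,B,\mathbf W$. Call it a *connector* if $A\not\perp B\mid\mathbf W\cup[X]$ for some $A,B,\mathbf W$.

Graphical separation satisfies the graphoid axioms, composition and weak transitivity (Pearl, 1988). Hence, whenever $A\perp B\mid\mathbf W$ and $X$ is a further variable,
$$A\not\perp B\mid\mathbf W\cup\{X\}\iff A\not\perp X\mid\mathbf W\ \text{ and }\ B\not\perp X\mid\mathbf W.\tag{3}$$
If $X'$ is an observed descendant of $X$ in an acyclic explanation, then
$$A\not\perp B\mid\mathbf W\cup[X]\implies A\not\perp B\mid\mathbf W\cup[X'].\tag{4}$$
To see this, note that by (2) a directed path from $X$ to $X'$ avoids $\{A,B\}\cup\mathbf W\cup\mathbf S$. It therefore extends the open walks from $A$ and $B$ to $X$, and (3) applies.

In particular, in any MAG for $\mathcal I$, connectors lie on no undirected edge and their descendants are connectors.

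**Definition 2 (Patterns).** Write $T\lhd X$ if either

- $A\not\perp B\mid\mathbf W\cup[X]$ for some $A,B,\mathbf W$ with $T\in\{A,B\}\cup\mathbf W$, or
- $T$ is a context variable, and $X$ is a system variable and a connector.

The three patterns are the following.

- $\langle T,X,Y\rangle$ is a (conditional) *Y-Structure* if $T\lhd X$ and $T\perp Y\mid[\mathbf Z]$ with $X\in\mathbf Z$.
- $\langle T,V,X,Y\rangle$ is a *stacked Y-Structure* if $\langle T,V,X\rangle$ is a Y-Structure and $V\perp Y\mid[\mathbf Z]$ with $X\in\mathbf Z$.
- $\langle A,B,X,Y\rangle$ is a *diamond* if $X$ is a connector, $A\perp B\mid[\mathbf Z]$ with $X\in\mathbf Z$, and $X\perp Y\mid[\mathbf Z']$ with $A,B\in\mathbf Z'$.

A Y-Structure consists of two minimal constraints, and the other patterns of three. The Extended Y-Structure of Mooij and Cremers (2015) is the case $\mathbf W=\emptyset$, $\mathbf Z=\{X\}$. The second form of $\lhd$, with $\mathbf Z=\{X\}$, gives LCD supplemented by one minimal dependence.

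**Proposition 3 (Soundness).** *If $T\lhd X$, then $X\notin\mathrm{an}(\{T\}\cup\mathbf S)$ is identifiable. For each of the three patterns, $X\in\mathrm{an}(Y)$ and $Y\notin\mathrm{an}(\{X\}\cup\mathbf S)$ are identifiable.*

*Proof.* The first claim follows from (2) and JCI-1. For the rest, take an acyclic JCI-1 explanation. It suffices to show $X\in\mathrm{an}(Y)$ and $X\notin\mathrm{an}(\mathbf S)$.

For a Y-Structure this follows from the first claim and (1). For a stacked one, the Y-Structure gives $X\notin\mathrm{an}(\{V\}\cup\mathbf S)$, and (1) applies again. For a diamond, $X\notin\mathrm{an}(\mathbf S)$, so by (1) we may assume $X\in\mathrm{an}(A)$. Then $A\notin\mathrm{an}(\{X\}\cup\mathbf S)$, so $A\in\mathrm{an}(Y)$ by (1). ∎

### 3.2 Causes: Pivots

A *pivot* is a variable that is both a separator and a connector. Four independence tests certify this property.

**Theorem 4 (Pivots).**

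1. *A pivot has an observed effect in every explanation.*
2. *For every explanation $\mathcal G$ there is an explanation $\mathcal G'$ in which only pivots have observed effects. Every ancestral relation between observed variables in $\mathcal G'$ also holds in $\mathcal G$.*
3. *Suppose that $\mathcal G$ is the graph of a simple structural causal model (SCM), that the observed variables take finitely many values, and that $\mathbb P(\mathbf O\mid\mathbf S=1)$ is faithful to $\mathcal G$. Then $\mathcal G'$ can be chosen as the graph of an acyclic SCM with the same selected distribution.*

*Proof.* Part 1 is immediate from (1) and (2).

For part 2 we may take $\mathcal G$ acyclic. For part 3 we pass to the acyclification of the SCM. It has the same distribution, and its graph is a subgraph of an acyclification of $\mathcal G$ (Bongers et al., 2021). By faithfulness this subgraph entails no further independences, so it is still an explanation.

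We treat the non-pivots $X$ one at a time. Each step removes all observed effects of $X$ and creates no ancestral relation between observed variables.

*Case A: $X$ is not a separator.* Rename $X$ to $X^*$, declare it latent, and add an observed childless node $X$ with equation $X=X^*$. The distribution is unchanged. So are all separation statements that do not condition on $X$.

A walk that is open given $\mathbf W\cup\{X\}$ either avoids $X$ or contains $X^*\to X\leftarrow X^*$. Thus $A$ and $B$ are connected given $\mathbf W\cup\{X\}$ in the new graph exactly when, in $\mathcal I$,
$$A\not\perp B\mid\mathbf W,\qquad\text{or}\qquad A\not\perp X\mid\mathbf W\ \text{ and }\ B\not\perp X\mid\mathbf W .$$
By (3), and because $X$ is not a separator, this is equivalent to $A\not\perp B\mid\mathbf W\cup\{X\}$.

*Case B: $X$ is not a connector.* If $X$ has no child, first give it a latent one. Replace every edge $X\to Z$ by
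$$X\to S_Z\leftarrow X_Z\to Z,$$
where $X_Z$ is latent and $S_Z$ is a new selection variable. In the SCM, $X_Z$ is independent and uniform on the values of $X$, and it replaces $X$ in the equation of $Z$. We set $S_Z=1$ exactly when $X_Z=X$.

For each value of the old noise variables, the new selection event has the same positive probability. On that event all old variables take their old values. The selected distribution is therefore unchanged.

Open walks of the old graph lift to the new one. Conversely, take an open walk from $A$ to $B$ given $\mathbf W$ in the new graph, and consider its excursions through new nodes. Replace each excursion between $X$ and $Z$ by the old edge. Delete each excursion from $Z$ back to $Z$, using (W). If none remains, we have an open walk in the old graph.

Otherwise an excursion from $X$ back to $X$ remains, so $X\notin\mathbf W$. The first and last pieces of the walk show that each of $A,B$ either equals $X$ or is connected to $X$ given $\mathbf W$ in the old graph. Hence $A\not\perp B\mid\mathbf W$, since otherwise (3) would make $X$ a connector. ∎

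The construction respects all background knowledge of the form "$A$ does not cause $B$" about observed variables. Such knowledge, which includes JCI-1 and temporal order, can therefore never show that a non-pivot is a cause.

**Corollary 5 (Three and four variables).** *On three variables no causal relation is identifiable. Under the assumptions of Theorem 4(3), this remains true given the whole distribution. On four variables, some causal relation is identifiable if and only if, for some labelling,*
$$V\not\perp W\mid[X],\qquad\text{and}\qquad V\perp Y\mid[X]\ \text{ or }\ V\perp Y\mid\{W\}\cup[X].$$

*Proof.* On three variables, the two constraints that define a pivot contradict each other.

On four variables, the displayed constraints give $X\in\mathrm{an}(Y)$ by Lemma 1. Conversely, let $X$ be a pivot. Its effect cannot occur in its minimal dependence, so that constraint reads $V\not\perp W\mid[X]$, and the effect is the fourth variable $Y$. By Lemma 1, the minimal independence must involve $Y$.

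It cannot be $V\perp W\mid\{Y\}\cup[X]$. That would give $V\perp W\mid\{X\}\cup[Y]$, and so $Y\in\mathrm{an}(\{V,W,X\}\cup\mathbf S)$, which is impossible in an acyclic explanation. Only the displayed options remain. ∎

The first option is the Extended Y-Structure. The second is also needed: it occurs in $V\to X\leftarrow W$ with $X\to Y\leftarrow W$, where the first does not.

### 3.3 Arrowheads: Y-Structures

FCI may reach an arrowhead only through a long chain of earlier orientations. Such a chain can always be replaced by a short certificate.

**Theorem 6 (Two constraints suffice).** *Let $V$ and $Q$ be adjacent. Then $Q\notin\mathrm{an}(\{V\}\cup\mathbf S)$ is identifiable if and only if $V\lhd Q$, or $\langle T,V,Q\rangle$ is a Y-Structure for some $T$.*

An observed dependence implies graphical connection by the Markov property alone. So a given certificate needs faithfulness for at most two independences, whatever the size or density of the graph.

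We prepare the proof with five lemmas. The first two are proved in the appendices.

Call a MAG for $\mathcal I$ *admissible* if every edge between a context variable and a system connector has an arrowhead at the system connector. In an admissible MAG, the descendants of a system connector are system connectors. Let $\mathcal P$ show the marks shared by all admissible MAGs, with circles elsewhere. Without context variables, $\mathcal P$ is the output of FCI.

**Lemma 7 (Admissible MAGs).**

1. *The MAG of an acyclic JCI-1 explanation is admissible. Conversely, every admissible $\mathcal M$ yields an acyclic JCI-1 explanation in which connectors have the same observed descendants as in $\mathcal M$, while non-connectors are ancestors of $\mathbf S$ and have no observed effects.*
2. *If $A\ast\!\!\to B\circ\!\!-\!\!\circ B'$ is in $\mathcal P$, then so is $A\ast\!\!\to B'$.*
3. *The edges $\circ\!\!-\!\!\circ$ form a chordal graph. Orient them acyclically without unshielded colliders, and turn $\circ\!\!\to$ and $-\!\!\circ$ into $\to$. Every resulting graph is an admissible MAG.*

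We call the MAGs in part 3 *canonical*. Their bidirected edges are exactly those of $\mathcal P$. Let $\mathrm{in}(Q)$ be the set of $V$ with $V\ast\!\!\to Q$ in $\mathcal P$. By part 1, for adjacent $V$ and $Q$, we have $V\in\mathrm{in}(Q)$ exactly when $Q\notin\mathrm{an}(\{V\}\cup\mathbf S)$ is identifiable. In particular, only connectors carry arrowheads in $\mathcal P$.

In a MAG, a tail at a connector belongs to a directed edge into another connector. So in $\mathcal P$, every edge at a connector either has an arrowhead or is an edge $\circ\!\!-\!\!\circ$ to another connector. The components that these circle edges form on the connectors are *blocks*. We use three facts about them.

- By part 2, all members of a block have the same set $\mathrm{in}(\cdot)$, and all edges inside a block are circle edges.
- In a canonical MAG, every arrowhead at a connector $Q$ comes from $\mathrm{in}(Q)$ or from the block of $Q$.
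- By chordality, the orientation of a block can begin with any clique, in any order. The first node is then an ancestor of the whole block.

An edge $D\to E$ is *visible* if there is a path $A\ast\!\!\to Q_1\leftrightarrow\dots\leftrightarrow Q_k=D$, with $k\ge1$, such that $A\neq E$ is nonadjacent to $E$ and all $Q_i$ are parents of $E$.

**Lemma 8 (Mark change).** *Suppose that two ancestral graphs differ only in that one has an invisible edge $D\to E$ where the other has $D\leftrightarrow E$. Then they have the same separations.*

**Lemma 9 (Closure).** *If $X$ is a connector and $T$ is not, then $T\lhd X$. If $T\lhd X$, and some admissible MAG has $T'\in\mathrm{an}(T)$ and $X'\in\mathrm{de}(X)$, then $T'\lhd X'$.*

*Proof.* Let $A\not\perp B\mid\mathbf W\cup[X]$, and let $U$ be a further variable with $A\perp B\mid\mathbf W\cup\{U\}$. We claim that $U\lhd X$. By (3) we may assume $U\perp B\mid\mathbf W$. If $U\not\perp B\mid\mathbf W\cup\{X\}$, we are done. Otherwise $A\not\perp B\mid\mathbf W\cup\{U,X\}$, since contraction would else give $A\perp B\mid\mathbf W\cup\{X\}$. So again $U\lhd X$. This proves the first statement.

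For the second, suppose that $T\lhd X$ holds by a minimal dependence involving $T$. By (4) we may replace $X$ by $X'$, and $T'\neq X'$ by (2). Either $T'$ already occurs in the constraint, or by (2) adding it to $\mathbf W$ creates no dependence and the claim applies.

Suppose instead that $T$ is a context variable and $X$ a system connector. Then $X'$ is a system connector and $T'$ is not. So $T'$ is a context variable or a non-connector, and in both cases $T'\lhd X'$. ∎

**Lemma 10.** *Let $\mathcal M$ be canonical.*

1. *If $U\leftrightarrow V$, then $V\lhd U$.*
2. *If $P\to Q$ and $P\ntriangleleft Q$, then every other node with an arrowhead into $Q$ is adjacent to $P$, and every spouse of $Q$ is a spouse of $P$.*

*Proof.* 1. Among the edges $U'\leftrightarrow V'$ with $U'\in\mathrm{an}(U)$ and $V'\in\mathrm{de}(V)$, choose one that minimizes $|\mathrm{an}(U')|+|\mathrm{de}(V')|$. By Lemma 9 we may assume that it is $U\leftrightarrow V$. By this choice, changing it to $U\to V$ leaves the graph ancestral.

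If the new edge is invisible, the new graph is a MAG for $\mathcal I$ by Lemma 8. It lacks an arrowhead of $\mathcal P$, so it is not admissible. Hence $V$ is a context variable and $U$ a system connector, and $V\lhd U$.

Otherwise, let $A\ast\!\!\to Q_1\leftrightarrow\dots\leftrightarrow Q_k=U$ witness visibility, and let $\mathbf W$ separate $A$ from $V$. By induction on $i<k$, the path $A,Q_1,\dots,Q_i,V$ forces $Q_i\in\mathbf W$. So the path $A,Q_1,\dots,U,V$ in $\mathcal M$ is open given $\mathbf W\cup\{U\}$. Therefore $A\not\perp V\mid\mathbf W\cup[U]$.

2. An unshielded collider $A\ast\!\!\to Q\leftarrow P$ would give $A\not\perp P\mid\mathbf W\cup[Q]$ for any separating set $\mathbf W$, and so $P\lhd Q$. Now let $A\leftrightarrow Q$. Ancestrality excludes $A\to P$ and $A-P$. Part 1 gives $A\lhd Q$, so Lemma 9 excludes $P\to A$. Thus $A\leftrightarrow P$. ∎

**Lemma 11.** *If $V\in\mathrm{in}(Q)$ and $V\ntriangleleft Q$, then $V\to Q$ in every canonical MAG, and some $W\in\mathrm{in}(V)$ is nonadjacent to $Q$.*

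*Proof.* The first claim follows from Lemma 10(1). The node $Q$ is a connector, and so is $V$ by Lemma 9. Their blocks differ. We use induction on $Q$ along a topological order of one fixed canonical MAG.

Choose a canonical $\mathcal M$ in which $V$ and $Q$ are first in their blocks. Let $\mathbf B$ be the block of $V$, and put $\mathbf K=\mathrm{pa}(Q)\cap\mathrm{de}(V)$. Then $V\in\mathbf K\subseteq\mathrm{in}(Q)$. By Lemma 9, $P\ntriangleleft Q$ for every $P\in\mathbf K$. So $\mathbf K$ is a clique by Lemma 10(2).

*Case 1: some $P\in\mathbf K$ lies outside $\mathbf B$.* Then $V\in\mathrm{in}(P)$, and $V\ntriangleleft P$ by Lemma 9. Since $P\to Q$ in every canonical MAG, the induction hypothesis gives $W\in\mathrm{in}(V)$ nonadjacent to $P$. An edge between $W$ and $Q$ would point into $Q$, because $W\ast\!\!\to V\to Q$. Lemma 10(2) would then make $W$ adjacent to $P$. So $W$ is nonadjacent to $Q$.

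*Case 2: $\mathbf K\subseteq\mathbf B$.* Reorient $\mathbf B$ to begin with $\mathbf K$, keeping $V$ first. This changes neither $\mathrm{pa}(Q)$ nor $\mathrm{de}(V)$. Let $P$ be the last node of $\mathbf K$. Suppose for a contradiction that every member of $\mathrm{in}(V)$ is adjacent to $Q$.

A parent $R\ne P$ of $Q$ is adjacent to $P$ by Lemma 10(2). The choice of $P$ excludes $P\to R$. The edge $P\leftrightarrow R$ would give $P\lhd R$ and hence $P\lhd Q$. So $R\to P$. Also, every spouse of $Q$ is a spouse of $P$.

Conversely, a node with an arrowhead into $P$ lies in $\mathbf K\cup\mathrm{in}(V)$. It is therefore adjacent to $Q$, and by ancestrality that edge points into $Q$. Together,
$$\mathrm{pa}(Q)=\mathrm{pa}(P)\cup\{P\},\qquad P\text{ and }Q\text{ have the same spouses}.$$

These equalities imply that the graph stays ancestral when $P\to Q$ is changed to $P\leftrightarrow Q$ or to $Q\to P$, and that the edge is invisible in both directions. By two uses of Lemma 8, the graph with $Q\to P$ is a MAG for $\mathcal I$. It is not admissible, since $P\in\mathrm{in}(Q)$. So $P$ is a context variable and $Q$ a system connector, contradicting $P\ntriangleleft Q$. ∎

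*Proof of Theorem 6.* Sufficiency is Proposition 3. For necessity, let $V\in\mathrm{in}(Q)$ with $V\ntriangleleft Q$, and fix a canonical MAG.

Put $X_0=Q$ and $X_1=V$. As long as $X_i\ntriangleleft X_{i-1}$, use Lemma 11 to choose $X_{i+1}\in\mathrm{in}(X_i)$ nonadjacent to $X_{i-1}$. By acyclicity this stops, and it yields a path
$$T=X_k\ \ast\!\!\to X_{k-1}\to\dots\to X_1\to X_0,\qquad k\ge2,\tag{5}$$
with $T\lhd X_{k-1}$. Lemma 9 gives $T\lhd V$. Lemma 10(2) applies to every edge $X_i\to X_{i-1}$ with $1\le i<k$.

No $X_j$ with $j\ge2$ is adjacent to $Q$. Indeed, an edge between $X_j$ and $X_i$ with $i<j-2$ points into $X_i$ by ancestrality, so Lemma 10(2) makes $X_j$ adjacent to $X_{i+1}$. Repeating this would make $X_j$ adjacent to $X_{j-2}$, contrary to its choice.

No child of $Q$ is an ancestor of $T$, by ancestrality. Suppose that a spouse $R$ of $Q$ were an ancestor of $T$. Repeated use of Lemma 10(2) gives $R\leftrightarrow X_{k-1}$. Then $T\ast\!\!\to X_{k-1}\leftrightarrow R\leftrightarrow Q$ is an inducing path, contradicting maximality.

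By (L), $T\perp Q\mid\mathrm{pa}(Q)$. Choose a minimal separating subset $\mathbf Z\subseteq\mathrm{pa}(Q)$. It must block (5), and $V$ is the only parent of $Q$ on that path. Hence $V\in\mathbf Z$, and $\langle T,V,Q\rangle$ is a Y-Structure. ∎

### 3.4 Effects: Y-Structures and Diamonds

**Theorem 12 (Finite basis).** *For an observed variable $Y$, the following are equivalent.*

1. *$Y$ has an observed cause in every JCI-1 explanation.*
2. *For some observed $X\neq Y$, the relation $X\in\mathrm{an}(Y)$ is identifiable.*
3. *$Y$ is the last entry of a Y-Structure, a stacked Y-Structure or a diamond.*

*In particular, some causal relation is identifiable if and only if $\mathcal I$ contains a Y-Structure or a diamond.*

*Proof.* Proposition 3 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume that 3 fails. We construct a JCI-1 explanation in which $Y$ has no observed cause.

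*Step 1: if $X\to Y$ in a canonical MAG, then every $V\in\mathrm{in}(X)$ is adjacent to $Y$.* Otherwise $V\perp Y\mid[\mathbf Z]$ for some $\mathbf Z$, which must contain $X$. By Theorem 6, either $V\lhd X$ or some $\langle T,V,X\rangle$ is a Y-Structure. So $Y$ ends a Y-Structure or a stacked one.

*Step 2: for every block $\mathbf B$, the adjacency graph on $\mathbf B\cup\{Y\}$ is chordal.* Otherwise, since $\mathbf B$ is chordal, $Y\notin\mathbf B$ and there is a chordless cycle $Y,B,\dots,X,A,Y$ of length at least four. Since $Y$ is nonadjacent to $X$, Lemma 7(2) shows that $Y$ has no arrowhead into $\mathbf B$ in $\mathcal P$. So a canonical MAG with $B$ first in its block contains
$$Y\leftarrow B\to\dots\to X\to A\to Y .$$
By (L), $A\perp B\mid[\mathbf Z]$ for some $\mathbf Z\subseteq\mathrm{pa}(A)$, and $X\perp Y\mid[\mathbf Z']$ for some $\mathbf Z'\subseteq\mathrm{pa}(Y)$. The cycle is chordless, so blocking its collider-free subpaths forces $X\in\mathbf Z$ and $A,B\in\mathbf Z'$. As $X$ is a connector, this is a diamond ending in $Y$.

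*Step 3: removing the causes of $Y$.* By Step 2, each graph $\mathbf B\cup\{Y\}$ has an acyclic orientation without unshielded colliders that begins with $Y$. Use its restriction to orient $\mathbf B$, and let $\mathcal M$ be a resulting canonical MAG.

If $A\to X$ lies inside a block and $X\to Y$ in $\mathcal M$, then $A$ is adjacent to $Y$. Otherwise the auxiliary orientation would contain the unshielded collider $A\to X\leftarrow Y$. Together with Step 1, this shows:

$(\ast)$ In $\mathcal M$, every node with an arrowhead into a connector parent of $Y$ is adjacent to $Y$.

Now change $D\to Y$ into $D\leftrightarrow Y$ for the connector parents $D$ of $Y$, in reverse topological order. Descendants of connectors are connectors, so at each step no other directed path leads from $D$ to $Y$. The graph therefore stays ancestral.

A path witnessing visibility of $D\to Y$ would avoid $Y$, and so lie in $\mathcal M$. Its node $Q_1$ would be a connector, since it equals $D$ or lies on a bidirected edge of $\mathcal P$. This contradicts $(\ast)$. By Lemma 8, each step preserves $\mathcal I$.

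Only arrowheads were added, so the final MAG is admissible. No connector is a cause of $Y$ in it. Lemma 7(1) now gives the required explanation.

The last statement of the theorem follows because a stacked Y-Structure contains a Y-Structure. ∎

## 4 Limits of the Patterns

The examples in this section have no context variables.

**Proposition 13.**

1. *A causal relation can be identifiable in a model with no Y-Structure.*
2. *For every $n\ge4$, some model on $n$ variables has an identifiable causal relation while none of its proper marginals does.*
3. *For every $m\ge1$, some model on $2m+3$ variables has an identifiable causal relation that follows from no list of its constraints containing fewer than $m$ independences.*

*Proof.* 1. Take the complete DAG in the order $V,W,X,A,B,Y$, and delete the edges $VW$, $AB$ and $XY$. The only independences are
$$V\perp W,\qquad A\perp B\mid\{V,W,X\},\qquad X\perp Y\mid\{V,W,A,B\}.$$
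They form a diamond. A Y-Structure would need $T\lhd U$, with $T\in\{A,B,X,Y\}$ and $U$ in one of these conditioning sets. But for such $T$, the relation $T\lhd U$ forces $U=Y$.

2. Take a complete DAG on a set $\mathbf X$ of size $n-3$, and add $V\to X$, $W\to X$ and $X\to Y$ for all $X\in\mathbf X$. Each $\langle V,X,Y\rangle$ is a Y-Structure. Dropping $Y$ or a member of $\mathbf X$ leaves only $V\perp W$, so there is no separator. Dropping $V$ leaves only $W\perp Y\mid\mathbf X$, so there is no connector, and likewise for $W$. Apply Theorem 4.

3. Order the variables as $V,W,X_0,U_1,X_1,\dots,U_m,X_m$. Let $V$ and $W$ have no parents. Let $X_0$ and each $U_i$ be children of all their predecessors, and let $\mathrm{pa}(X_i)=\{X_{i-1},U_i\}$ for $i\ge1$. Writing $X_{-1}=V$, we have
$$V\not\perp W\mid[X_0],\qquad X_{i-2}\perp X_i\mid[\{X_{i-1},U_i\}]\quad(1\le i\le m).$$
By induction, as for stacked Y-Structures, $X_0\in\mathrm{an}(X_m)$ is identifiable.

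Apart from $V\perp W$, each independence has the form $P\perp X_i\mid\mathbf Z$, where $i\ge1$ and $P$ precedes $X_i$. Call $i$ its level. The set $\mathbf Z$ must contain $U_i$, and hence also $X_{i-1}$. It contains nothing after $X_i$, because all such nodes descend from the common child $U_{i+1}$ of $P$ and $X_i$.

A list with fewer than $m$ independences misses some level $j$. Add edges into $X_j$ from all its predecessors. All dependences persist. The independences of the other levels, and $V\perp W$, persist by the local Markov property. So the new DAG satisfies the list.

Let $\mathbf D$ be the set of predecessors of $X_j$. The edges leaving $\mathbf D$ point into $X_j$ or some $U_l$ with $l>j$. Make them bidirected, taking heads in increasing order and, for each head, tails in decreasing order. This keeps the graph ancestral. Each edge is invisible at its turn, since the nodes nonadjacent to its head are later nodes $X_l$, which point only into still later nodes.

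By Lemma 8 the final graph satisfies the list. In it, no directed edge leaves $\mathbf D$, so $X_0\notin\mathrm{an}(X_m)$. ∎

## 5 Conclusion and Discussion

Under selection bias, a variable must be a cause exactly when it is a pivot. It must be an effect exactly when it ends one of three patterns, and every identifiable arrowhead has a certificate with at most two independences. In these characterizations, JCI-1 knowledge never turns a further variable into a necessary cause. Its only role is to supply additional instances of $T\lhd X$. Proposition 13 shows why the results concern causes, effects and arrowheads: no analogous bound holds for every individual ancestral relation.

Several questions remain. Our results assume an independence oracle and do not bound the cost of finding a certificate. Short certificates are natural objects to score or to confirm on fresh data, but their finite-sample behaviour has yet to be studied. Theorem 4 leaves room for methods that use parametric assumptions, or a faithfulness condition that covers constraints other than independences. Finally, we have not treated background knowledge about which variables can influence selection.

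## Appendix A. Admissible MAGs

*Proof of Lemma 7.* The first claim of part 1 follows from (2) and JCI-1. For the converse, turn $\mathcal M$ into an explanation as in Sec. 2.3, and apply Case B of Theorem 4 to every non-connector. Directed paths from connectors contain only connectors, so they are unaffected. The result is JCI-1, because system connectors have only system descendants and non-connectors have no observed effects.

For the graph of shared marks of an ordinary Markov equivalence class, parts 2 and 3 are due to Zhang (2008, Lemma A.1, and Theorem 2 with its proof). We reduce to that case.

Two MAGs are Markov equivalent exactly when they have the same adjacencies and unshielded colliders, and agree on whether $B$ is a collider on each path that discriminates $B$ in both (see Zhang, 2008). A path $A,Q_1,\dots,Q_k,B,Y$ with $k\ge1$ *discriminates* $B$ if $A$ is nonadjacent to $Y$ and every $Q_i$ is a collider and a parent of $Y$.

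Let $\mathbf R$ be the set of system connectors. In an admissible $\mathcal M$, every edge between $\mathbf R$ and its complement has an arrowhead in $\mathbf R$. Form $\mathcal M^+$ by adding a node $\Omega$ with $\Omega\to R$ for all $R\in\mathbf R$. This graph is ancestral. It is also maximal: old separating sets still work once $\Omega$ is added to them, and $\Omega$ is marginally separated from each node outside $\mathbf R$.

All graphs $\mathcal M^+$ are Markov equivalent. The new unshielded triples are non-colliders at $\Omega$ and colliders $\Omega\to R\leftarrow\!\!\ast\,A$ with $A\notin\mathbf R$. On a discriminating path, $\Omega$ cannot be a $Q_i$ or the last node, as it has no arrowheads. It cannot be the first node either, for then $Q_1$ and its child $Y$ would lie in $\mathbf R$, making $Y$ adjacent to $\Omega$. As the discriminated node it is always a non-collider.

Conversely, let $\mathcal N$ be a MAG equivalent to $\mathcal M^+$. Deleting $\Omega$ leaves a MAG, which is equivalent to $\mathcal M$ by the same criterion. It is admissible because $\mathcal N$ contains the unshielded colliders above.

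So $\mathcal P$ is obtained by deleting $\Omega$ from the graph of shared marks of one ordinary equivalence class. Adding $\Omega$ to the conditioning set of a minimal dependence for $R\in\mathbf R$, and applying (2), shows that the arrowhead of $\Omega\to R$ is shared by that class. Hence $\Omega$ lies on no edge $\circ\!\!-\!\!\circ$, and parts 2 and 3 pass to $\mathcal P$. ∎

## Appendix B. Mark Changes

*Proof of Lemma 8.* Take a shortest open walk between two given nodes in either graph. By (W), whichever way the walk is read, a node entered through an arrowhead has not occurred earlier. In particular, the walk does not contain $E,D,E$. It is therefore open in the other graph too, unless, read in one of its directions, it enters $D$ through an arrowhead and then moves to $E$.

Suppose that it does. Extend this part backwards through colliders to obtain
$$Q_0\ \ast\!\!\to Q_1\leftrightarrow\dots\leftrightarrow Q_k=D\ \ast\!\!\to E,$$
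where $Q_0$ is an endpoint or a non-collider. These nodes are distinct.

If $Q_0,\dots,Q_{k-1}$ are all parents of $E$, replace the section by $Q_0\to E$.

Otherwise, let $i<k$ be the largest index such that $Q_i$ is not a parent of $E$. By invisibility, $Q_i$ is adjacent to $E$. The graph with $D\to E$ is ancestral and contains $Q_i\ast\!\!\to Q_{i+1}\to E$. This forces $Q_i\leftrightarrow E$, and then $Q_i\leftrightarrow Q_{i+1}$. Replace the section from $Q_i$ to $E$ by $Q_i\leftrightarrow E$, which has the same end marks.

In both cases we obtain a shorter open walk, a contradiction. ∎
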